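# A constant-factor approximation for budget-constrained D-optimal design at every budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

In budget-constrained D-optimal design, each data vector in a pool has a cost, and one seeks an affordable collection whose information matrix has the largest determinant. The published guarantees for this problem require a budget that pays for at least $d$ copies of the most expensive vector, where $d$ is the dimension. We remove this requirement. For arbitrary rational vectors, costs and budget, with or without repetition, we give a randomized $(1/e-\epsilon)$-approximation algorithm that never exceeds the budget. Up to $\epsilon$, this matches the best published budget-independent ratio for equal costs. The running time is quasi-polynomial in the binary length of the input. The continuous relaxation has an unbounded gap in this setting, so we work instead with leverage scores of small packs of vectors, each measured against cheaper packs only.

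## 1 Introduction

An experimenter who intends to fit a linear model can often decide beforehand which observations to collect. Optimal experimental design studies how to make this decision when resources are limited (Pukelsheim 2006).

Let $v_1,\dots,v_n\in\mathbb Q^d$ describe the available experiments, let $c_i>0$ be their rational costs, and let $B$ be the budget. For a set $S$ of experiments (a multiset, if repetition is allowed), write $c(S)=\sum_{i\in S}c_i$, $X_S=\sum_{i\in S}v_iv_i^\top$ and $D(S)=\det X_S$. The *budget-constrained D-optimal design* problem is

$$\max_S\left\{D(S)^{1/d}: c(S)\le B\right\}.\tag{1}$$

We denote an optimal solution by $S^*$, and assume $D(S^*)>0$.

Wang, Xie & Ryzhov (2024) gave four polynomial-time algorithms for (1), following an earlier one by Lau & Zhou (2022). All five need a large budget, in particular $B\ge d\,c_{\max}$ with $c_{\max}=\max_ic_i$. A single expensive experiment in the pool can therefore void their guarantees. Our main result has no condition on the budget.

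**Theorem 1.** *Let $\epsilon\in(0,\frac13)$, and let $L$ be the binary length of an instance of (1), with or without repetition. There is a randomized algorithm that runs in time $\exp\big((\epsilon^{-1}\log L)^{O(1)}\big)$, always returns a design $\tilde S$ with $c(\tilde S)\le B$, and with probability at least $1-2^{-L}$ achieves*

$$D(\tilde S)^{1/d}\ge\Big(\frac1e-\epsilon\Big)D(S^*)^{1/d}.$$

Table 1: Guarantees for (1). The first four rows are from Wang et al. (2024), where $\min_ic_i=1$, $p>q$ are coprime integers, and $m=\lceil\log_{p/q}c_{\max}\rceil$. SA-W draws at most $B/c_{\max}$ samples, so its analysis also needs $B\ge d\,c_{\max}$.

| | Approximation ratio | Threshold for $B$ | Time |
|---|---|---|---|
| LS-W | $q/p-\epsilon$ | $q^mc_{\max}d/\epsilon$ | polynomial |
| LS-WO | $q/p-\epsilon$ | $q^mc_{\max}(d+m+1)/\epsilon$ | polynomial |
| SA-W | $(q/p-\epsilon)/e$ | $q^mc_{\max}/\epsilon$ | polynomial |
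| SA-WO | $1-\epsilon$ | $c_{\max}\big(4d/\epsilon+12\epsilon^{-2}\log\frac1\epsilon\big)$ | polynomial |
| Lau & Zhou (2022) | $1-O(\epsilon)$ | $2c_{\max}d/\epsilon$ | polynomial |
| **Theorem 1** | $1/e-\epsilon$ | **none** | quasi-polynomial |

Our algorithm is not polynomial-time, and the exponent in its running time is very large. For large budgets, the earlier methods remain faster and can give better ratios. Without a threshold, however, some constant loss is unavoidable unless NP has randomized quasi-polynomial algorithms, even for unit costs and $B=d$ (Di Summa et al. 2015).

The following example shows why small budgets call for a different approach.

**Example 1.** Take a knapsack instance with $d$ items, integer profits $p_i\ge0$, sizes $a_i>0$ and capacity $b$. Fix $K>b$ and an integer $\Omega>1$. Offer the unit vector $e_i$ at cost $K$ and the vector $\Omega^{dp_i}e_i$ at cost $K+a_i$, and let $B=dK+b$. A nonsingular feasible design has one vector per coordinate. Its long vectors form a knapsack solution $I$, and its value is $\Omega^{2p(I)}$. Any ratio above $\Omega^{-2}$ thus requires an *exactly* optimal knapsack solution. For $d=2$, $p=a=(1,1)$, $b=1$ and $K=2$, the optimal value is $\Omega^2$, whereas the continuous relaxation attains at least $\frac56\Omega^4$. □

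We keep one idea of Wang et al. (2024), which is to exchange *packs* of experiments. Our packs are arbitrary sets of $k$ experiments, with $k$ polylogarithmic. We express the exterior product of each pack as a linear combination of those of cheaper packs, so that substitution never violates the budget. The squared norms of these combinations, which we call *scores*, have a small sum. Two inequalities make them useful: they control the marginals of the budget-constrained determinantal distribution (Lemma 2), and they certify that a weighting of the pool is nearly as good as $S^*$ (Lemma 3).

Section 2 discusses related work, and Section 3 introduces the scores. Section 4 uses them to find good weights, and Section 5 to extract $d$ affordable experiments. Section 6 completes the design and proves Theorem 1. Section 7 concludes. The longer proofs are in the Appendix.

## 2 Literature review

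For equal costs, the ratio $1/e$ was obtained by Nikolov (2015) when exactly $d$ vectors are chosen, and by Singh & Xie (2020) for any number of vectors. Madan et al. (2019) showed that local search approaches ratio one as this number grows. Constant ratios are now known for partition matroids (Bansal & Xu 2026, Sun & Vondrák 2026) and for general matroids (Bansal et al. 2026; see also arXiv:2612.36209). These results do not cover knapsack constraints.

For unequal costs, the closest works are Lau & Zhou (2022) and Wang et al. (2024). Celis et al. (2017) sampled from determinantal distributions under a budget, in time polynomial in the *magnitudes* of the costs. Submodular maximization (Sviridenko 2004) gives multiplicative guarantees for a regularized log-determinant, which do not yield a constant ratio for (1). For linear objectives, approximation schemes under one matroid and one budget were given by Hassin & Levin (2004) and Doron-Arad et al. (2026). We know of no published subexponential algorithm that respects every budget exactly and has a constant ratio for (1).

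Several of our tools have precedents. Discarding a set whose exterior product is spanned by cheaper sets is the method of representative families (Lovász 1977, Fomin et al. 2016). Our scores are the online leverage scores of Cohen et al. (2016), taken in an exterior power, and Lemma 1 uses the argument of Woodruff & Yasuda (2022). Lemma 2 rests on a Hilbert–Schmidt bound for antisymmetric tensors of the kind proved by Christiansen (2023) and Visconti (2025). We prove the version we need, since its dependence on $k$ matters.

Our reweighting resembles the multiplicative algorithm of Silvey et al. (1978), and its analysis follows Csiszár & Tusnády (1984). We also use conditioning to reduce correlations (Raghavendra & Tan 2012), isolation by random weights (Mulmuley et al. 1987), grouping by cost (Fernandez de la Vega & Lueker 1981), and a variant of the sampling distribution of Singh & Xie (2020).

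## 3 Scores of packs

### 3.1 Setting and notation

*Repetition.* We scale the vectors to be integral. If repetition is allowed, we replace experiment $i$ by three copies of the experiment $(2^sv_i,4^sc_i)$ for each $s\ge0$ with $4^sc_i\le B$. Writing multiplicities in base four shows that the new instance, without repetition, is equivalent to the old one. We therefore consider only sets. From now on, $n=L^{O(1)}$ is a fixed upper bound on the size of every ground set that occurs.

*Parameters.* Let $\Lambda=\lceil C_0\epsilon^{-1}\log L\rceil$ for a large absolute constant $C_0$. We may assume that $\epsilon^{-1}\log(n+1)\le\Lambda/100$ and that $\Lambda$ exceeds any required constant. Logarithms are natural. We write $w^S=\prod_{i\in S}w_i$, $w(S)=\sum_{i\in S}w_i$ and $(d)_k=d(d-1)\cdots(d-k+1)$. Entropy and relative entropy are denoted by $\mathsf H$ and $\mathrm{KL}$.

*Guessing.* A procedure is *efficient* if it runs in time $\exp(\Lambda^{O(1)})$. A probability is *noticeable* if it is at least $\exp(-\Lambda^{O(1)})$. To *guess* is to choose uniformly among $\exp(\Lambda^{O(1)})$ options. If each of $\Lambda^{O(1)}$ steps succeeds with noticeable probability given the earlier successes, then all succeed with noticeable probability. A run aborts if a wrong guess leaves some step undefined.

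*Basis instances.* Most of our work concerns the selection of exactly $d$ experiments. A *basis instance* of rank $d$ consists of:

- integer vectors $\{v_i\}_{i\in E}$ spanning $\mathbb R^d$, with entries of at most $e^\Lambda$ bits;
- rational costs of any sign, and a budget $b$;
- a partition of $E$ into classes $C_1,\dots,C_J$, $J\le\Lambda$, with quotas $t_j$ that sum to $d$.

Its feasible family is $\mathcal F=\{S\subseteq E: c(S)\le b,\ |S\cap C_j|=t_j\ \forall j\}$. *Weights* are positive rational vectors $w$ with $\log(\max_iw_i/\min_iw_i)\le e^\Lambda$. We put

$$W(w)=\sum_{S\in\mathcal F}w^SD(S),\qquad \mu_w(S)=\frac{w^SD(S)}{W(w)}\quad(S\in\mathcal F),$$

and $\mu_w(S)=0$ outside $\mathcal F$.

We use the standard deletion, contraction and duality of represented matroids. Deleting a set conditions $\mu_w$ on avoiding it. Contracting a set, and lowering the budget and quotas accordingly, conditions $\mu_w$ on containing it. The *dual* instance has rank $|E|-d$, and its maximal minors are proportional in absolute value to the complementary minors of the original. With costs $-c_i$, budget $b-c(E)$, quotas $|C_j|-t_j$ and weights $1/w_i$, its distribution is the law of $E\setminus S$ for $S\sim\mu_w$.

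To *pad* an instance is to append zero-cost unit vectors in new coordinates. We place them in one class and raise its quota; they belong to every basis. After any sequence of these operations, the standard-form representation can be scaled so that its nonzero entries are, up to sign, maximal minors of the original matrix. Entries therefore keep $L^{O(1)}$ bits.

### 3.2 Definition and properties

Fix a basis instance of rank $d\ge\Lambda^{100}$, weights $w$, an integer $k\in[\Lambda^7,\Lambda^{31}]$ and a set $Z\subseteq E$. We take $Z=\emptyset$ except in Section 5.2.

A *pack* is a $k$-subset $T$ of $E$, and its *type* is $(|T\cap C_1|,\dots,|T\cap C_J|,|T\cap Z|)$. Sort the packs by nondecreasing cost, breaking ties arbitrarily. Write $T'\preceq T$ if $T'$ has the same type as $T$ and does not come after it.

Let $v_T$ be the exterior product of the vectors in $T$, in index order, and let $u_T=\sqrt{w^T}\,v_T$. Let $\alpha_T$ be the coefficient vector of least Euclidean norm such that

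$$u_T=\sum_{T'\preceq T}\alpha_T(T')\,u_{T'}.\tag{2}$$

The *score* of $T$ is $\tau_T=\|\alpha_T\|^2$. If $G_T=\sum_{T'\preceq T}u_{T'}u_{T'}^\top$, then $\alpha_T(T')=u_{T'}^\top G_T^+u_T$ and $\tau_T=u_T^\top G_T^+u_T$. The scores are thus rational and efficiently computable.

**Lemma 1.** *We have $\sum_T\tau_T\le\frac14e^{\Lambda^2}\binom dk$.*

The factor $e^{\Lambda^2}$ is harmless because it is shared among $k\gg\Lambda^2$ experiments. The next lemma says that packs which occur often under $\mu_w$ must carry a substantial total score.

**Lemma 2.** *Draw $S$ from $\mu_w$ conditioned on the positive-probability event that $A\subseteq S$ and $|(S\setminus A)\cap Z|=r$. Let $T$ be a uniformly random pack in $S\setminus A$ with exactly $\kappa$ elements in $Z$, and let $M=\binom r\kappa\binom{d-|A|-r}{k-\kappa}>0$ be the number of such packs. For every function $a$ from packs to $[0,1]$,*

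$$\big(\mathbb E\,a(T)\big)^2\le\frac{2(d+1)^2}{M}\sum_{T'}a(T')\,\tau_{T'}.$$

Both lemmas are proved in Appendix A.1.

*Predictors.* Draw a pack with probability proportional to its score, and list it in uniformly random order. For a sequence $R$ of fewer than $k$ elements, consider the law of the next entry given that the list begins with $R$. (Use the uniform law if $R$ has probability zero.) The *predictor* $y_R$ is the mixture of this law, with weight $1-1/k$, and the uniform law on $E$, with weight $1/k$.

Define a distribution on $E^k$ by $q(i_1,\dots,i_k)=\prod_sy_{(i_1,\dots,i_{s-1})}(i_s)$. Lemma 1 and $(1-1/k)^k\ge\frac14$ give

$$y_R(i)\ge\frac1{kn}\ge e^{-\Lambda},\qquad q(i_1,\dots,i_k)\ge e^{-\Lambda^2}d^{-k}\,\tau_{\{i_1,\dots,i_k\}}\tag{3}$$

for all $R$ and $i$, and all distinct $i_1,\dots,i_k$. There are at most $(n+1)^k$ predictors, so we can afford to guess one.

## 4 Reweighting (RW)

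In this section, $k=\Lambda^7$ divides $d\ge\Lambda^{100}$. We are given a basis instance and integer capacities $h_j\ge1$, and we set $\mathcal X=\{w\in[0,1]^E:w(C_j)\le h_j\ \forall j\}$. We assume that some set $S^*\subseteq E$, unknown to the algorithm, satisfies

$$|S^*\cap C_j|\le h_j\ \ \forall j,\qquad\sum_{S\in\mathcal F,\ S\subseteq S^*}D(S)\ge e^{-\Lambda^2}D(S^*)>0.\tag{4}$$

By the Cauchy–Binet formula, $D(S^*)$ is the sum of $D(S)$ over all $d$-subsets of $S^*$. We seek $w\in\mathcal X$ for which $W(w)$ is nearly as large.

**Algorithm 1** Reweighting (RW)

1. Let $y$ be uniform on $E$. Guess a number of rounds between $0$ and $2\Lambda^2$.
2. Let $w$ maximize $\sum_iy_i\log w_i$ over $\mathcal X$.
3. If the guessed number of rounds has been completed, return $w$.
4. Compute the scores for $w$, guess $R$, set $y=y_R$, and go to line 2.

In line 2, $w_i=\min\{1,y_i/\lambda_j\}$ for $i\in C_j$, where $\lambda_j\ge0$ is the least value that respects the capacity. Since $y\in\mathcal X$, we have $\lambda_j\le1$, and hence $w_i\ge y_i\ge e^{-\Lambda}$.

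The following lemma takes the place of weak duality. Let $T^*$ be a uniformly random pack inside a random $d$-subset $S\subseteq S^*$, drawn with probability $D(S)/D(S^*)$. Let $\delta=e^{-2\Lambda^2}$.

**Lemma 3.** *Assume (4). Suppose that a family $\mathcal A$ of packs in $S^*$ and a number $\theta>0$ satisfy*

$$\mathbb P[T^*\notin\mathcal A]\le\delta,\qquad\sum_{T\in\mathcal A}\frac{\tau_T}{w^T}\le\delta\theta\binom dk.$$

*Then $W(w)\ge\frac14e^{-\Lambda^2}\theta^{-d/k}D(S^*)$.*

So the weights are good if nearly all packs of $S^*$ have small scores. Otherwise, some predictor moves $y$ toward the leverage distribution of $S^*$, which can happen only a limited number of times. This gives the next result. Both proofs are in Appendix A.2.

**Theorem 2.** *Assume (4). With noticeable probability, RW returns $w\in\mathcal X$ with $\min_iw_i\ge e^{-\Lambda}$ and $W(w)\ge e^{-3d/\Lambda}D(S^*)$.*

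## 5 Extraction (EX)

We would now like to sample from $\mu_w$. It is enough to do something weaker: to return a feasible basis that avoids any prescribed family of exponentially small measure. The algorithm need not know this family. Section 5.1 finds a set close to such a basis, and Section 5.2 uses it to fix almost all experiments. Section 5.3 recurses on the rest.

### 5.1 Sampling

Let $k=\Lambda^{31}$, $\ell=k\lfloor d/k^2\rfloor$ and $\rho=\Lambda^{-12}$. Algorithm 2 imitates a sequence of noisy observations of a hidden basis drawn from $\mu_w$.

**Algorithm 2** Sampling

1. Set $w'=w$. Perform lines 2–4 a total of $\lceil\Lambda d/\ell\rceil$ times.
2. Compute the scores for $w'$, and guess $R$.
3. Draw $\ell$ independent elements from $y_R$.
4. For each draw $i$, multiply $w'_i$ by $n^2$.
5. Return the set $A$ of all elements drawn.

**Proposition 1.** *Let $d\ge\Lambda^{100}$ and $\mu_w(\mathcal B)\le e^{-\rho d}$. With noticeable probability, there is a set $S_0\notin\mathcal B$ with $\mu_w(S_0)>0$ and $|S_0\triangle A|\le\rho d$.*

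### 5.2 Pruning

The set $A$ may be singular or unaffordable, and we do not know where it differs from $S_0$. Let $W_{Z,r}$ be the sum of $w^SD(S)$ over the sets $S\in\mathcal F$ with $|S\cap Z|=r$. When $r$ is small, Algorithm 3 finds a large part of $Z$ that can be avoided entirely.

Let $k\in\{\Lambda^7,\Lambda^{12}\}$, $\kappa=2\Lambda^2$ and $N=\lceil400d\kappa/k\rceil$. Among the packs with exactly $\kappa$ elements in $Z$, draw one with probability proportional to its score. List it in uniformly random order, subject to the elements of $Z$ coming last, and call the resulting law $q'$. For a sequence $R$ of length between $k-\kappa$ and $k-1$, let $U_R$ consist of the $N$ elements of $Z$ most likely to follow $R$ under $q'$. Ties and zero-probability sequences are handled arbitrarily, and $U_R=Z$ if $|Z|\le N$.

**Algorithm 3** Pruning, with input $(Z,r,k)$

1. If $r=0$, return $Z$.
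2. For $i\in Z$, draw independent integers $\xi_i\ge0$ with $\mathbb P[\xi_i\ge s]=(20/21)^s$. Abort if some $\xi_i>\Lambda$.
3. Set $w'_i=(400n^2)^{\xi_i}w_i$ on $Z$, and $w'_i=w_i$ elsewhere.
4. If $r<8\kappa$, guess $U\subseteq Z$ with $|U|\le r$. Otherwise, compute the scores for $w'$ and $Z$, guess $R$, and set $U=U_R$.
5. Replace $Z$ by $Z\setminus U$, replace $r$ by a guessed integer in $[0,r/2]$, and go to line 1.

**Proposition 2.** *Let $d\ge\Lambda^{100}$, $r\le d/k$ and $W_{Z,r}>0$. With noticeable probability, Algorithm 3 returns $Z'\subseteq Z$ with*

$$|Z\setminus Z'|\le\Lambda^4d/k,\qquad W_{Z',0}\ge e^{-4\Lambda^2r}\,W_{Z,r}.$$

Propositions 1 and 2 are proved in Appendix A.3.

### 5.3 Extraction guarantee

**Algorithm 4** Extraction (EX)

1. If $d<\Lambda^{100}$, guess a $d$-subset of $E$ and return it.
2. Obtain $A$ from Algorithm 2.
3. Guess $r\le d/\Lambda^{12}$ and run Algorithm 3 on $(E\setminus A,r,\Lambda^{12})$. Delete its output, leaving a ground set $E_1\supseteq A$.
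4. Form the dual instance on $E_1$ and pad it to rank $d$. In that instance, guess $r\le d/\Lambda^7$ and run Algorithm 3 on $(A,r,\Lambda^7)$, obtaining $A'\subseteq A$.
5. In the primal instance, contract $A'$, leaving $E_2=E_1\setminus A'$. Abort if $|E_2|>2d/\Lambda^3$.
6. Run EX on this instance, and return the union of its output with $A'$.

**Theorem 3.** *Consider a basis instance of any rank $d$ with $W(w)>0$, and a family $\mathcal B$ with $\mu_w(\mathcal B)<e^{-d/\Lambda}$. With noticeable probability, EX returns $S\notin\mathcal B$ with $\mu_w(S)>0$.*

*Proof.* The recursion has depth at most $\Lambda$, so it suffices to analyze one level. Line 1 succeeds with probability at least $n^{-d}$. Suppose therefore that $d\ge\Lambda^{100}$.

Let $\mathcal B^+$ consist of the sets $S_0$ for which some $S\in\mathcal B$ satisfies

$$|S\triangle S_0|\le3d/\Lambda^3,\qquad\mu_w(S)\ge e^{-5d/\Lambda^3}\mu_w(S_0).\tag{5}$$

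Then $\mu_w(\mathcal B^+)\le(n+1)^{3d/\Lambda^3}e^{5d/\Lambda^3}\mu_w(\mathcal B)\le e^{-\rho d}$. By Proposition 1, we may assume that $|S_0\triangle A|\le\rho d$ for some $S_0\notin\mathcal B^+$ with $\mu_w(S_0)>0$.

In line 3, take $r=|S_0\setminus A|$. By Proposition 2, we may assume that $|E_1\setminus A|\le d/\Lambda^8$, and that the subsets of $E_1$ have measure at least $e^{-4d/\Lambda^{10}}\mu_w(S_0)$.

Before padding, the dual has rank $|E_1|-d\le d/\Lambda^7$. In line 4, take the most likely value $r$ of $|A\setminus S|$ given $S\subseteq E_1$. Applying Proposition 2 again, we may assume that $|A\setminus A'|\le d/\Lambda^3$ and

$$\mu_w\{S:A'\subseteq S\subseteq E_1\}\ge\frac{e^{-4d/\Lambda^5}e^{-4d/\Lambda^{10}}}{d+1}\,\mu_w(S_0)\ge e^{-d/\Lambda^4}\mu_w(S_0).$$

In particular, line 5 does not abort.

The contracted instance has rank at most $|E_2|$. Its sets of probability below $e^{-2|E_2|}$ have total probability below $e^{-|E_2|}$, so the recursive call may be assumed to avoid them. The returned set $S$ then satisfies (5). Hence $\mu_w(S)>0$, and $S\notin\mathcal B$ because $S_0\notin\mathcal B^+$. □

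## 6 Completing the design

A design may contain far more than $d$ experiments. Section 6.1 reserves part of the budget for the additional ones, and Section 6.2 assembles the algorithm.

### 6.1 Cost classes

Sort the pool $E$ by nonincreasing cost. Let $\eta=\epsilon/2$, $g_0=0$ and $g_j=\lfloor(1+\eta)g_{j-1}\rfloor+1$. A *pattern* is a partition of $E$ into $J\le\Lambda$ consecutive nonempty intervals $C_1,\dots,C_J$ with $g_{J-1}\le n$, together with quotas $t_j\ge0$ that sum to $d$. There are at most $\Lambda(n+1)^{2\Lambda}\le e^{\Lambda^2}$ patterns. Each defines a basis instance and capacities through

$$b=B-\sum_jg_{j-1}\max_{i\in C_j}c_i,\qquad h_j=t_j+g_j.\tag{6}$$

**Lemma 4.** *For some pattern, the optimal design $S^*$ satisfies (4).*

*Proof.* Given a $d$-subset $S\subseteq S^*$, take the least $J\ge1$ with $g_1+\dots+g_J\ge|S^*\setminus S|$. Then $g_{J-1}\le n$, and $J\le\Lambda$ because $g_j\ge(1+\eta)^{j-1}$. Cut $E$ so that $C_j$ contains exactly $g_j$ elements of $S^*\setminus S$ for $j<J$, and put $t_j=|S\cap C_j|$. Then $|S^*\cap C_j|\le h_j$ for all $j$.

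Each of the $g_{j-1}$ elements of $S^*\setminus S$ in $C_{j-1}$ costs at least $\max_{i\in C_j}c_i$. Hence $c(S)\le B-c(S^*\setminus S)\le b$, so $S$ is feasible for this pattern. Cauchy–Binet and the pigeonhole principle complete the proof. □

Given a pattern and weights $w\in\mathcal X$, put $h'_j=t_j+g_{j-1}$, and $x_i=w_ih'_j/h_j$ for $i\in C_j$. Let $\nu$ be the distribution on $\{H\subseteq E:|H\cap C_j|\le h'_j\ \forall j\}$ with $\nu(H)$ proportional to $x^H$.

**Lemma 5.** *Let $S\in\mathcal F$. Every $H\supseteq S$ in the support of $\nu$ has $c(H)\le B$. Moreover, $\mathbb P_\nu[S\subseteq H]\ge\zeta w^S$, where $\zeta=e^{-(1+\eta)d-\Lambda^2}$.*

Low dimensions are handled separately.

**Lemma 6.** *A feasible design of value at least $(1-\epsilon)D(S^*)^{1/d}$ can be found in time $(n/\epsilon)^{O(d^2)}L^{O(1)}$.*

Lemmas 5 and 6 are proved in Appendix A.4.

### 6.2 Approximation guarantee

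**Algorithm 5** One trial for budget-constrained D-optimal design

1. If $d<\Lambda^{100}$, return the design from Lemma 6.
2. Append fewer than $\Lambda^7$ zero-cost unit vectors in new coordinates, so that $\Lambda^7$ divides $d$.
3. Guess a pattern, and form the basis instance and capacities (6).
4. Obtain $w$ from RW, and then $S$ from EX.
5. Draw $H$ from $\nu$ conditioned on $S\subseteq H$. Return $H$ without the appended vectors.

*Proof of Theorem 1.* Line 1 has the required ratio and running time, so suppose that it does not apply. Let $d_0$ be the original dimension and $d\le(1+\epsilon/2)d_0$ the new one. We add the appended vectors to $S^*$. They belong to every nonsingular design, and change neither its cost nor its determinant.

By Lemma 4 and Theorem 2, with noticeable probability we obtain $w\in\mathcal X$ with $W(w)\ge e^{-3d/\Lambda}D(S^*)$. Put $\Gamma=\zeta e^{-2d/\Lambda}W(w)$ and

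$$\mathcal B=\left\{S\in\mathcal F:\ D(S)>0,\ \ \mathbb E_\nu\big[1/D(H)\,\big|\,S\subseteq H\big]\ge1/\Gamma\right\}.$$

By Lemma 5 and Cauchy–Binet,

$$\frac\zeta\Gamma\sum_{S\in\mathcal B}w^SD(S)\le\mathbb E_\nu\Big[\sum_{S\in\mathcal B,\ S\subseteq H}\frac{D(S)}{D(H)}\Big]\le1.$$

Thus $\mu_w(\mathcal B)\le e^{-2d/\Lambda}$. By Theorem 3, with noticeable probability EX returns a nonsingular $S\in\mathcal F\setminus\mathcal B$. Then $c(H)\le B$ by Lemma 5. By Markov's inequality, with probability at least $\frac12$,

$$D(H)\ge\frac\Gamma2\ge\frac12e^{-(1+\eta)d-\Lambda^2-5d/\Lambda}D(S^*)\ge e^{-(1+\epsilon)d}D(S^*)\ge e^{-(1+2\epsilon)d_0}D(S^*).$$

The resulting ratio is at least $e^{-1-2\epsilon}\ge1/e-\epsilon$.

A trial computes scores $\Lambda^{O(1)}$ times, each by rational linear algebra on matrices of size $n^{O(k)}$. Each computation multiplies bit lengths by at most $\exp(\Lambda^{O(1)})$, so these remain $\exp(\Lambda^{O(1)})$. Line 5 is carried out class by class, using the usual recursion for elementary symmetric polynomials. All probabilities are rational and can be realized by rejection sampling, with a negligible chance of aborting. Hence a trial is efficient.

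We run $L\exp(\Lambda^{O(1)})$ independent trials and discard every output that exceeds the budget. We return the best remaining design, or the empty design if none remains. The failure probability is at most $2^{-L}$. □

## 7 Conclusion

Budget-constrained D-optimal design admits a $(1/e-\epsilon)$-approximation at every budget, with exact feasibility and no assumption on the magnitudes of the costs or the conditioning of the vectors. The method replaces the continuous relaxation by linear relations among packs that can only lower the cost.

We have not obtained polynomial time. The quasi-polynomial bound comes from the size of the packs and from the guessed predictors, and we made no attempt to reduce its exponent. Whether a constant ratio is attainable in polynomial time at every budget is left open.

## A Proofs

Throughout, the exterior product of $d$ vectors in $\mathbb R^d$ is identified with their determinant.

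### A.1 Proofs from Section 3

*Proof of Lemma 1.* Rescaling $w$ does not change the scores, so assume $\min_iw_i=1$. Fix a type, and add its matrices $u_Tu_T^\top$ in order. We track the product of the nonzero eigenvalues of the running sum, which starts at one.

If $u_T$ lies outside the current range, then $\tau_T=1$, and the product is multiplied by the squared distance from $u_T$ to that range. There are at most $\binom dk$ such steps. Their factors multiply to the Gram determinant of the corresponding vectors $u_T$. This is at least one, because the $v_T$ are integral and independent.

At every other step, the product is multiplied by $1/(1-\tau_T)\ge e^{\tau_T}$. The final trace is at most $(\sum_iw_i\|v_i\|^2)^k\le\exp(4ke^\Lambda)$, and the final rank is at most $\binom dk$. The scores of one type therefore sum to at most $(1+4ke^\Lambda)\binom dk$. There are at most $(k+1)^{\Lambda+1}$ types, and the claim follows. □

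Lemma 2 requires the following bound.

**Lemma 7.** *Let $\psi\in\bigwedge^p\mathbb R^E$ be a unit vector supported on sets with exactly $r$ elements in $Z$. Let $\Psi_{k,\kappa}$ be the matrix with entries $\Psi[T,Y]=\langle e_T\wedge e_Y,\psi\rangle$, where $|T|=k$, $|T\cap Z|=\kappa$ and $|Y|=p-k$. Then*

$$\|\Psi_{k,\kappa}\Psi_{k,\kappa}^\top\|_F^2\le(p+1)^2\binom r\kappa\binom{p-r}{k-\kappa}.$$

*Proof.* Take two orthogonal copies of $\mathbb R^E$, with bases $(a_i)$ and $(b_i)$. Let $\Phi=\psi(a)\wedge\psi(b)$, which is a unit vector. Let $O$ be the orthogonal map

$$a_i\mapsto\sqrt{1-s_i}\,a_i+\sqrt{s_i}\,b_i,\qquad b_i\mapsto-\sqrt{s_i}\,a_i+\sqrt{1-s_i}\,b_i,$$

where $s_i=s$ on $Z$ and $s_i=t$ elsewhere. Put $\omega(T,Y)=\prod_{i\in T}\sqrt{s_i}\prod_{i\in Y}\sqrt{1-s_i}$. Summing over all $T,Y$ with $|T|+|Y|=p$,

$$O\psi(a)=\sum\omega(T,Y)\Psi[T,Y]\,b_T\wedge a_Y,\qquad O\psi(b)=\sum(-1)^{|T'|}\omega(T',Y')\Psi[T',Y']\,a_{T'}\wedge b_{Y'}.$$

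Only pairs of terms with $|T|=|T'|$ contribute to $\langle O\Phi,\Phi\rangle$. For these,

$$b_T\wedge a_Y\wedge a_{T'}\wedge b_{Y'}=(-1)^{|T|}\,a_{T'}\wedge a_Y\wedge b_T\wedge b_{Y'},$$

so the signs cancel. The contribution of the pair is

$$\omega(T,Y)\,\omega(T',Y')\,\Psi[T,Y]\,\Psi[T',Y']\,\Psi[T',Y]\,\Psi[T,Y'],$$

and it vanishes unless $|T\cap Z|=|T'\cap Z|$. Consequently,

$$1\ge\langle O\Phi,\Phi\rangle=\sum_{k,\kappa}s^\kappa(1-s)^{r-\kappa}\,t^{k-\kappa}(1-t)^{p-r-k+\kappa}\,\|\Psi_{k,\kappa}\Psi_{k,\kappa}^\top\|_F^2.$$

Every term is nonnegative, so each is at most one. For $s=\kappa/r$, the value $\kappa$ is a mode of the binomial distribution, which gives $\binom r\kappa s^\kappa(1-s)^{r-\kappa}\ge1/(r+1)$. If $r=0$, any $s$ will do. Choosing $t$ in the same way proves the lemma. □

*Proof of Lemma 2.* Let $\psi\in\bigwedge^{d-|A|}\mathbb R^E$ be the unit vector whose coordinate at $S'$ is proportional to $u_{S'}\wedge u_A$ when $S'\cup A\in\mathcal F$ and $|S'\cap Z|=r$, and is zero otherwise. Its squared coordinates give the law of $S\setminus A$. Let $\Psi=\Psi_{k,\kappa}$ and $\gamma=\Psi\Psi^\top$. Then $\gamma[T,T]=\mathbb P[T\subseteq S\setminus A]$.

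Suppose that $\Psi[T,Y]\ne0$ and $T'\preceq T$. Either $T'$ meets $Y\cup A$, in which case $u_{T'}\wedge u_Y\wedge u_A=0$, or $T'\cup Y\cup A$ is feasible and has the required intersection with $Z$. Hence (2) gives $\Psi[T,Y]=\sum_{T'}\alpha_T(T')\Psi[T',Y]$. Squaring and summing over these $Y$ yields $\gamma[T,T]\le\alpha_T^\top\gamma\,\alpha_T$. Therefore

$$M\,\mathbb E\,a(T)\le\Big\|\sum_Ta(T)\,\alpha_T\alpha_T^\top\Big\|_F\ \|\gamma\|_F.\tag{7}$$

Vectors $\alpha_T$ of different types are orthogonal. For $T'\preceq T$, we have

$$\langle\alpha_{T'},\alpha_T\rangle=\sum_{T''\preceq T'}\alpha_{T'}(T'')\,u_{T''}^\top G_T^+u_T=u_{T'}^\top G_T^+u_T=\alpha_T(T').$$

Since $a\le1$, the square of the first norm in (7) is at most

$$2\sum_Ta(T)\sum_{T'\preceq T}\alpha_T(T')^2=2\sum_Ta(T)\tau_T.$$

By Lemma 7, $\|\gamma\|_F^2\le(d+1)^2M$. Substituting both bounds into (7) proves the claim. □

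### A.2 Proofs from Section 4

*Proof of Lemma 3.* Let $m=d/k$. The proof has three steps.

*Step 1: Two tensors.* Define $f(T_1,\dots,T_m)=v_{T_1}\wedge\dots\wedge v_{T_m}$ on tuples of packs in $S^*$, and $g(T_1,\dots,T_m)=u_{T_1}\wedge\dots\wedge u_{T_m}$ on tuples of packs in $E$. Call a tuple *admissible* if its class counts add up to the quotas and its costs add up to at most $b$. Let $P$ be the coordinate projection onto admissible tuples.

Both tensors vanish when two packs overlap. With $M_0=d!/(k!)^m$, Cauchy–Binet and (4) give

$$\|f\|^2=M_0D(S^*),\qquad\|Pf\|^2\ge e^{-\Lambda^2}\|f\|^2,\qquad\|Pg\|^2=M_0W(w).\tag{8}$$

Let $\bar v_i=X_{S^*}^{-1/2}v_i$, and let $V$ have rows $\bar v_T$ for the packs $T\subseteq S^*$. Replacing $v$ by $\bar v$ only rescales $f$. By Cauchy–Binet, $V^\top V=I$. The same identity in degree $d-k$ gives $\sum_Y(z\wedge\bar v_Y)^2=\|z\|^2$ for $z\in\bigwedge^k\mathbb R^d$, where $Y$ ranges over the $(d-k)$-subsets of $S^*$. Hence, if $K^{(s)}$ denotes a matrix $K$ acting on the $s$th argument,

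$$\frac{\|K^{(s)}f\|^2}{\|f\|^2}=\frac{\|KV\|_F^2}{\binom dk}\le\frac{\|K\|_F^2}{\binom dk}.\tag{9}$$

If $K$ is the coordinate projection onto a family of packs, the left side is the probability that $T^*$ belongs to that family.

*Step 2: A triangular matrix close to the identity.* Let $\beta$ have rows $\alpha_T/\sqrt{w^T}$ for $T\in\mathcal A$. Then $v_T=\sum_{T'\preceq T}\beta[T,T']u_{T'}$, and $\|\beta\|_F^2\le\delta\theta\binom dk$.

The matrix $I+\beta\beta^\top/\theta$ is block diagonal by type. Let $Q$ be the inverse of its lower triangular Cholesky factor, with packs in cost order. Then $Q[T,T']\ne0$ only if $T'\preceq T$, and

$$QQ^\top+(Q\beta)(Q\beta)^\top/\theta=I.$$

Thus $\|Q\|\le1$ and $\|Q\beta\|^2\le\theta$ in operator norm. The diagonal of $Q$ is positive and $\|Q\|_F^2\le|\mathcal A|$, so

$$\|I-Q\|_F^2\le2\sum_T(1-Q[T,T])\le-2\log\det Q=\log\det\Big(I+\frac{\beta\beta^\top}\theta\Big)\le\delta\binom dk.$$

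Extend $Q$ by zeros to all packs in $S^*$. By (9), the last bound and $\mathbb P[T^*\notin\mathcal A]\le\delta$, we have $\|f-Q^{(s)}f\|\le2\sqrt\delta\,\|f\|$ for every $s$. Telescoping gives

$$\|f-Q^{\otimes m}f\|\le2m\sqrt\delta\,\|f\|\le\tfrac12e^{-\Lambda^2/2}\|f\|.\tag{10}$$

*Step 3: Comparing the tensors.* By multilinearity, $Q^{\otimes m}f=(Q\beta)^{\otimes m}g$. The entry $(Q\beta)[T,T']$ vanishes unless $T'\preceq T$, and replacing packs by predecessors preserves admissibility. Therefore $PQ^{\otimes m}f=P(Q\beta)^{\otimes m}Pg$. By (8) and (10),

$$\tfrac12e^{-\Lambda^2/2}\|f\|\le\|PQ^{\otimes m}f\|\le\theta^{m/2}\|Pg\|.$$

Squaring and using (8) completes the proof. □

*Proof of Theorem 2.* For $i\in S^*$, let $p_i=\|\bar v_i\|^2/d$ and $\tilde p_i=p_i+1/(kn)$. Then $p$ is a probability distribution. By (9), Hadamard's inequality and $(d)_k\ge d^k/2$,

$$\mathbb P[T^*=T]=\|\bar v_T\|^2\Big/\binom dk\le2\,k!\,p^T.\tag{11}$$

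Consider the current $y$ and $w$, and let

$$\mathcal A=\{T\subseteq S^*:\ \tau_T\le e^{k/\Lambda}d^k\,w^T\tilde p^T\}.$$

Since $\sum_i\tilde p_i\le1+1/k$,

$$\sum_{T\in\mathcal A}\frac{\tau_T}{w^T}\le e^{k/\Lambda}\,\frac{e\,d^k}{k!}\le6e^{k/\Lambda}\binom dk\le\delta e^{2k/\Lambda}\binom dk.$$

If $\mathbb P[T^*\notin\mathcal A]\le\delta$, Lemma 3 with $\theta=e^{2k/\Lambda}$ gives $W(w)\ge e^{-3d/\Lambda}D(S^*)$, as required.

Otherwise, we claim that some predictor satisfies

$$\sum_ip_i\log\frac{y_R(i)}{w_i\tilde p_i}>\frac1{2\Lambda}.\tag{12}$$

Draw $i_1,\dots,i_k$ independently from $p$, and put

$$\sigma_s=\log\frac{y_{(i_1,\dots,i_{s-1})}(i_s)}{w_{i_s}\tilde p_{i_s}}.$$

By (11), with probability greater than $\delta/2$ the draws form a pack outside $\mathcal A$. In that case, (3) gives $\sum_s\sigma_s>k/\Lambda-\Lambda^2\ge3k/(4\Lambda)$.

Each $\sigma_s$ lies in a fixed interval of length $4\Lambda$. If (12) failed for every $R$, each $\sigma_s$ would have conditional mean at most $1/(2\Lambda)$. The Azuma–Hoeffding inequality would then bound the same probability by $\exp(-k/(128\Lambda^4))<\delta/2$. This contradiction proves the claim.

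Since $\mathbf 1_{S^*}\in\mathcal X$, first-order optimality in line 2 gives $\sum_{i\in S^*}y_i/w_i\le\sum_iy_i=1$. By Jensen's inequality and $\tilde p\ge p$,

$$\sum_ip_i\log\frac{y_i}{w_i\tilde p_i}\le0.$$

Subtracting this from (12) shows that replacing $y$ by $y_R$ increases $\sum_ip_i\log y_i$ by more than $1/(2\Lambda)$. This quantity stays in $[-\Lambda,0]$. So correct guesses reach the first case within $2\Lambda^2$ rounds. □

### A.3 Proofs from Section 5

We use the transportation inequality of Marton (1986) in the following form. If $Y$ is a product distribution on $E^\ell$, $\pi$ is any distribution on $E^\ell$, and $\varphi$ changes by at most $c$ when one coordinate changes, then

$$|\mathbb E_Y\varphi-\mathbb E_\pi\varphi|\le c\sqrt{\ell\,\mathrm{KL}(\pi\|Y)/2}.\tag{13}$$

*Proof of Proposition 1.* An *observation* of a $d$-set $S$ is a random element of $E$, with each member of $S$ being $n^2$ times as likely as each nonmember. It falls outside $S$ with probability at most $1/(nd)$.

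In the *ideal process*, we draw $S\sim\mu_w$ and then take independent observations of it. Given any history, the posterior law of $S$ is $\mu_{w'}$, where $w'$ is updated as in Algorithm 2. Fix a history, and let $P$ be the ideal law of the next $\ell$ observations. Steps 1–3 show that some predictor for $w'$ satisfies

$$\mathrm{KL}(y_R^{\otimes\ell}\,\|\,P)\le3\Lambda^2\ell/\sqrt k.\tag{14}$$

Note that $k^2\le\ell\le d/k$.

*Step 1: An entropy bound.* Let $I_1,\dots,I_d$ be a uniformly random ordering of $S\sim\mu_{w'}$. Let $s+k\le\ell$, and let $\pi$ be the law of $(I_{s+1},\dots,I_{s+k})$ given $I_1,\dots,I_s$.

For a set $\mathcal E$ of $k$-tuples, apply Lemma 2 with $a(T)$ equal to the fraction of orderings of $T$ that lie in $\mathcal E$. Using (3) and $(d-s)_k\ge d^k/4$, we obtain

$$\pi(\mathcal E)^2\le Kq(\mathcal E),\qquad K=8(d+1)^2e^{\Lambda^2}.$$

For $\mathcal E=\{\pi/q\ge t\}$, we have $q(\mathcal E)\le\pi(\mathcal E)/t$, and so $\pi(\mathcal E)\le K/t$. Integrating this tail bound gives $\mathrm{KL}(\pi\|q)\le\log K+1\le2\Lambda^2$.

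Put $\chi=-\frac1k\mathbb E\log q(I_1,\dots,I_k)$. By exchangeability, each block of $k$ entries has conditional entropy at least $k\chi-2\Lambda^2$. Hence

$$\mathsf H(I_1,\dots,I_\ell)\ge\ell\chi-2\Lambda^2\ell/k.\tag{15}$$

*Step 2: Choosing a predictor.* By the definition of $q$, there is an $s<k$ such that $R=(I_1,\dots,I_s)$ satisfies $-\mathbb E\log y_R(I_{s+1})\le\chi$. Let $\pi_R$ be the law of $(I_{s+1},\dots,I_{s+\ell})$ given $R$, and let $\bar\pi$ be its unconditional law. Conditioning on $R$ lowers entropy by at most $k\log n$. Exchangeability and (15) therefore give

$$\mathbb E\,\mathrm{KL}(\pi_R\|y_R^{\otimes\ell})\le2\Lambda^2\ell/k+k\log n.$$

For a tuple of $\ell$ distinct elements, $\bar\pi$ equals the probability that $S$ contains them, divided by $(d)_\ell$. The value of $P$ is at least the same probability times $\big((1-\frac1{nd})/d\big)^\ell$. Thus $\log(\bar\pi/P)\le2\ell^2/d+1\le3\ell/k$, and

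$$\mathbb E\,\mathrm{KL}(\pi_R\|P)\le k\log n+3\ell/k.$$

The two expectations sum to at most $3\Lambda^2\ell/k$. Fix an $R$ for which both divergences are at most this value.

*Step 3: Reversing the divergence.* Let $\varphi=\log(y_R^{\otimes\ell}/P)$. Changing one coordinate changes $\varphi$ by at most $\Lambda+2\log n\le2\Lambda$. Also,

$$\mathbb E_{\pi_R}\varphi=\mathrm{KL}(\pi_R\|P)-\mathrm{KL}(\pi_R\|y_R^{\otimes\ell})\le3\Lambda^2\ell/k.$$

By (13), the mean of $\varphi$ under $y_R^{\otimes\ell}$ is at most $3\Lambda^2\ell/k+\sqrt6\,\Lambda^2\ell/\sqrt k$. This proves (14).

*Step 4: Comparison with the ideal process.* Designate one $R$ satisfying (14) for each history. There are $\Lambda^{O(1)}$ guesses, and each is correct with a probability that does not depend on the history. So all are correct with noticeable probability, and conditioning on this does not bias the draws from the designated predictors.

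The total number of draws is between $\Lambda d$ and $2\Lambda d$. By the chain rule and (14), their conditional law has divergence at most $6\Lambda^3d/\sqrt k\le\rho d/4$ from the ideal law.

Let $a=\lceil\rho d/2\rceil$. In the ideal process:

- the hidden set lies in $\mathcal B$ with probability at most $e^{-\rho d}$;
- at least $a$ of its elements go unobserved with probability at most $n^ae^{-a\Lambda/2}\le e^{-\rho d}$;
- at least $a$ observations fall outside it with probability at most $(2\Lambda/n)^a\le e^{-\rho d}$.

So the event that no suitable $S_0$ exists, which depends only on the draws, has ideal probability at most $3e^{-\rho d}$. By the data-processing inequality, its probability under correct guesses is at most

$$\frac{\rho d/4+\log2}{\rho d-\log3}\le\frac12.$$

This completes the proof. □

*Proof of Proposition 2.* We show that one round, with noticeable probability, produces $U$ and $r'\le r/2$ such that

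$$W_{Z\setminus U,\,r'}\ge e^{-2\Lambda^2r}\,W_{Z,r}.\tag{16}$$

This suffices. There are at most $\Lambda$ rounds, each removes at most $\max\{N,8\kappa\}\le\Lambda^3d/k$ elements, and the successive values of $r$ sum to at most twice the first.

*Step 1: Isolation.* Draw $S$ from $\mu_{w'}$ conditioned on $|S\cap Z|=r$, and let $m_i=\mathbb P[i\in S]$. Let $F$ be the set of $i\in Z$ whose odds $m_i/(1-m_i)$ are at least $4n$. Then $\mathbb P[F\subseteq S]\ge\frac34$, and in particular $|F|\le r$.

Fix all the exponents except $\xi_i$. The odds of $i$ are proportional to $(400n^2)^{\xi_i}$. Unless they are identically zero, there is a least $s\ge0$ such that $\xi_i\ge s$ implies $i\in F$. If $\xi_i\le s-2$, then $m_i\le1/(100n)$. Moreover, $\mathbb P[\xi_i=s-1]\le\frac1{20}\mathbb P[\xi_i\ge s]$. Summing over $i$,

$$\mathbb E_\xi\sum_{i\in Z\setminus F}m_i\le\frac{\mathbb E_\xi|F|}{20}+\frac1{100}\le0.06\,r.$$

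By Markov's inequality, this sum is at most $r/8$ with probability at least $\frac12$. Line 2 aborts with probability at most $n(20/21)^\Lambda\le\frac14$. Since $\sum_{i\in Z}m_i=r$, with probability at least $\frac14$ the round continues with $|F|\ge7r/8$. Fix such an outcome.

*Step 2: Some guess in line 4 gives $|F\setminus U|\le r/4$.* If $r<8\kappa$, take $U=F$. Otherwise, suppose that $|F\setminus U_R|>r/4$ for every $R$.

Let $\pi$ be the law of a list of $k-\kappa$ distinct random elements of $S\setminus Z$, followed by $\kappa$ distinct random elements of $S\cap Z$. Let $\mathcal E$ be the event that each of the last $\kappa$ entries lies in $F\setminus U_R$, where $R$ is the sequence preceding that entry.

When $F\subseteq S$, each of these entries has at least $r/4-\kappa\ge r/8$ such choices, out of at most $r$. Under $q'$, an element outside $U_R$ follows $R$ with probability at most $1/N$. Hence

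$$\pi(\mathcal E)\ge\tfrac34\,8^{-\kappa},\qquad q'(\mathcal E)\le(r/N)^\kappa.$$

Let $M=\binom r\kappa\binom{d-r}{k-\kappa}$. Since $r+k\le2d/k$,

$$\frac{\binom dk}M=\frac{(d)_k}{\binom k\kappa\,(r)_\kappa\,(d-r)_{k-\kappa}}\le\frac{d^k\,(\kappa/k)^\kappa}{(r/2)^\kappa\,\big(d(1-2/k)\big)^{k-\kappa}}\le9\Big(\frac{2d\kappa}{rk}\Big)^\kappa.$$

Apply Lemma 2 with $a(T)$ equal to the fraction of the permitted orderings of $T$ that lie in $\mathcal E$, and then Lemma 1. This gives

$$\tfrac9{16}\,64^{-\kappa}\le\pi(\mathcal E)^2\le\tfrac12(d+1)^2e^{\Lambda^2}\,\frac{\binom dk}M\,q'(\mathcal E)\le\tfrac92(d+1)^2e^{\Lambda^2}\,200^{-\kappa}.$$

This is false, because $200/64>e$ and $\kappa=2\Lambda^2$.

*Step 3: The new count.* For such a $U$, the event $F\subseteq S$ implies $|S\cap(Z\setminus U)|\le r/8+r/4$. Thus some value $r'\le r/2$ of this count has probability at least $3/(4r)$. Every set with $|S\cap Z|=r$ satisfies $w^S\le(w')^S\le e^{\Lambda^2r}w^S$. Therefore

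$$W_{Z\setminus U,\,r'}\ge\frac3{4r}\,e^{-\Lambda^2r}\,W_{Z,r},$$

which implies (16). □

### A.4 Proofs from Section 6

*Proof of Lemma 5.* The set $H\setminus S$ has at most $g_{j-1}$ elements in $C_j$, so (6) gives $c(H)\le B$.

The classes are independent under $\nu$. Fix $j$, and write $C=C_j$, $t=t_j$ and $g=g_{j-1}$. Note that $x(C)\le t+g$. Let $s\in[0,1]$ be the largest number with $s\,x(C\setminus S)\le g$.

Include each $i\in C\setminus S$ in a random set independently, with odds $sx_i$. The size of this set has mean at most $g$. By Markov's inequality, it is at most $g$ with probability at least $1/(g+1)\ge1/(n+1)$. Hence

$$\sum_{Y\subseteq C\setminus S,\ |Y|\le g}x^Y\ge\frac1{n+1}\prod_{i\in C\setminus S}(1+sx_i).$$

The normalizing constant for this class is at most $\prod_{i\in C}(1+x_i)$. Using $\frac{1+sx}{1+x}\ge e^{-(1-s)x}$ and $1+x\le e^x$,

$$\mathbb P_\nu[S\cap C\subseteq H]\ge\frac{x^{S\cap C}}{n+1}\exp\big(-x(C)+s\,x(C\setminus S)\big)\ge\frac{e^{-t}\,x^{S\cap C}}{n+1}.$$

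The last step uses $x(S\cap C)\le t$ if $s=1$, and $x(C)\le t+g$ if $s<1$.

Finally, $h_j\le(1+\eta)h'_j+1$ and $h'_j\ge t$, so $x^{S\cap C}\ge e^{-\eta t-1}w^{S\cap C}$. Multiplying over the at most $\Lambda$ classes proves the lemma. □

*Proof of Lemma 6.* Enumerate all nonsingular $d$-subsets of the pool. One of them maximizes $D$ among the $d$-subsets of $S^*$. In the coordinates given by that basis, $X_{S^*}\succeq I$, and by Cramer's rule every vector of $S^*$ has entries in $[-1,1]$. Discard all vectors that do not.

Round each entry of each $v_iv_i^\top$ down to a multiple of $\epsilon/(nd)$. Sums of the rounded matrices take $(n/\epsilon)^{O(d^2)}$ values, and dynamic programming finds a cheapest subset for each value.

The subset $S$ found for the value attained by $S^*$ has $c(S)\le B$. The entries of $X_S-X_{S^*}$ are at most $\epsilon/d$ in absolute value. Hence $X_S\succeq X_{S^*}-\epsilon I\succeq(1-\epsilon)X_{S^*}$. Returning the best affordable subset found proves the lemma. □
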